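# Smoothing beyond standard semi-infinite optimization: two quantifiers, but not three

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimization problems with smooth data whose constraint has the form "for all $y$ there is a $z$". This class contains generalized semi-infinite programs, up to closure of the feasible set. For a compact feasible set, and under regularity conditions which we show to be generic, an explicit nested integral replaces the constraint by one smooth inequality. The new feasible set is a homeomorphic inner approximation, and the Karush–Kuhn–Tucker points of the two problems correspond one-to-one, with equal Morse indices. We also prove two obstructions. For any fixed mollifier, mollification of the optimal value function produces a wrong index on an open set of generalized semi-infinite programs. With three quantifiers there is an open set of problems for which no smoothing has the above properties: a single Karush–Kuhn–Tucker point can stably turn a lower level set of any noncontractible finite homotopy type into a contractible one.

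**Keywords** Generalized semi-infinite optimization · Existence constraint · Smoothing · Mollifier · Morse index

**AMS Subject Classification** 90C34 · 90C31 · 90C47 · 57R70

## 1 Introduction

The subject of this article is the problem

$$P:\quad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad \forall\, y\in Y\ \ \exists\, z\in Z:\ \ g(x,y,z)\ge 0 .$$

All defining functions are smooth, that is, of class $C^\infty$. The set $Y\subset\mathbb R^m$ is a closed ball. The set $Z$ is a finite disjoint union of nonempty compact pieces. Each piece is a single point or a set $\{z\in\mathbb R^l\,|\,w(z)\ge0\}$ at whose points the linear independence constraint qualification holds. The feasible set is

$$M=\{x\in\mathbb R^n\,|\,G(x)\ge0\},\qquad G(x)=\min_{y\in Y}\max_{z\in Z}g(x,y,z).$$

The ball $Y$ only serves as a container, since restrictions on $y$ can be moved into $Z$. Consider a generalized semi-infinite program (GSIP), with the constraint

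$$g_0(x,y)\ge0\quad\text{for all } y\in Y \text{ with } v_k(x,y)\ge0,\ k=1,\dots,s .$$

Take $Z=\{0,\dots,s\}$ and the functions $g_0,-v_1,\dots,-v_s$. The feasible set of the GSIP lies between $\{G>0\}$ and $M$, and under a constraint qualification its closure is $M$ [7,8]. Standard semi-infinite programs arise when $v$ does not depend on $x$. Infinite sets $Z$ lead to existence constraints [5], as they appear in two-stage robust optimization.

For standard semi-infinite programs, Jongen and Stein [14,15] proved that mollifying the lower level optimal value function yields one smooth constraint which retains the topology of the feasible set, the Karush–Kuhn–Tucker (KKT) points, and their Morse indices. Thus one quantifier generically adds nothing to the critical point theory of a smooth problem. We determine how many quantifiers this principle tolerates.

In Sect. 3 we show that it holds for two. If $M$ is compact, the active indices $y$ are interior to $Y$, and two generic regularity conditions hold, then for small $\varepsilon>0$ the inequality

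$$G^\varepsilon(x):=-\varepsilon\ln\int_Y\Big(\int_Z e^{g(x,y,z)/\varepsilon}\,dz\Big)^{-1}dy\;-\;\sqrt\varepsilon\ \ge\ 0, \tag{1.1}$$

considered on a ball around $M$, has all the properties just listed. Here $dz$ is Lebesgue measure on each piece, with unit mass on single points. Formula (1.1) involves neither the objective function nor the solution of a lower level problem, and it gives an inner approximation.

In Sect. 4 we show that mollifiers cannot replace (1.1), even for GSIP. We then show that the principle is false for three quantifiers, whatever smoothing is used. This already happens when the two inner index sets are finite, as in robust optimization with finite adaptability [2]. Both failures persist under perturbations of the data. Section 5 applies the positive result to Morse relations and to the min–max digraph.

The second quantifier is harder because $M$ then has re-entrant corners as well as ordinary ones. Smoothing creates curvature of order $1/\varepsilon$ of both signs, and a mollifier mixes the two. The nested integral keeps them apart. The reason is that integration over $y$ preserves the convexity created by the inner integral, which is the content of a theorem of Brascamp and Lieb [4].

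The closest earlier work is as follows. Jongen and Shikhman [11,12] developed the generic critical point theory of GSIP, building on that of disjunctive problems [10]. Our nondegeneracy conditions and our index are modeled on theirs. Matov [17] showed that maximum and minimax functions of generic families are topologically Morse. These works do not construct a smoothing.

The smoothing method for GSIP in [19] needs convex lower level problems, and the limits of its KKT points are studied in [18]. Exponential integrals are a familiar tool for standard semi-infinite programs [6,21], and nested exponential sums are used for finite min–max–min problems in [20]. As far as we know, a one-to-one correspondence of KKT points and indices has not been established for these methods.

Finally, the encoding of simplicial complexes by max–min combinations of smooth functions is known from Agrachev, Pallaschke and Scholtes [1]. It repeats the same function at several places of a formula, and independent perturbations destroy such repetitions. The new point in Sect. 4 is that a third quantifier makes the encoding stable.

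## 2 Preliminaries

### 2.1 The feasible set and stationarity

Put $\varphi(x,y)=\max_{z\in Z}g(x,y,z)$. Let $Z_\star(x,y)$ be the set of maximizers, and $Y_\star(x)$ the set of minimizers of $\varphi(x,\cdot)$ on $Y$. Gradients are row vectors, and $|\cdot|$ is the Euclidean norm. Define

$$V(x)=\operatorname{conv}\Big\{\xi\ \Big|\ (\xi,0)\in\operatorname{conv}\{D_{(x,y)}g(x,y,z)\,|\,z\in Z_\star(x,y)\}\ \text{ for some } y\in Y_\star(x)\Big\}.$$

Limits of minimizers and maximizers are again minimizers and maximizers. By Carathéodory's theorem, $V(x)$ is therefore compact, and it is upper semicontinuous under changes of $x$ and $C^1$-perturbations of $g$.

**Definition 2.1** The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at a zero $x$ of $G$ if $0\notin V(x)$. A point $x\in M$ is a KKT point if $Df(x)=0$, or if $G(x)=0$ and $Df(x)\in\lambda V(x)$ for some $\lambda>0$.

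For GSIP this is the symmetric MFCQ of [7].

Given a smooth vector field $d$ with compact support, we say that a function *ascends* in an open set $U$ if, along every piece of trajectory of $d$ in $U$, it increases at least by the elapsed time. This is a local property. The next lemma is the usual flow argument (cf. [16]).

**Lemma 2.2** *Let $B$ be a closed ball, and let $F:B\to\mathbb R$ be continuous, negative on $\partial B$, and ascending in an open neighborhood $U\subset B$ of $F^{-1}(0)$. If $\widetilde F$ is continuous and ascends in $U$, and if $\eta=\sup_B|F-\widetilde F|$ is sufficiently small, then some homeomorphism maps $\{F\ge0\}$ onto $\{\widetilde F\ge0\}$ and moves points by at most $\eta\sup|d|$.*

*Proof* Let $\Sigma=F^{-1}(0)$. Choose $s_0>0$ such that trajectories starting in $\Sigma$ stay in $U$ for times $|s|\le 2s_0$. Since $F$ ascends, the flow embeds $\Sigma\times[-s_0,s_0]$. The image of $\Sigma\times(-s_0,s_0)$ is open, because points near $\Sigma$ reach $\Sigma$ in a short time.

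For small $\eta$, the functions $F$ and $\widetilde F$ have the same sign outside this collar. On the segment through $p\in\Sigma$, the function $\widetilde F$ has exactly one zero $s(p)$, which is continuous in $p$ and satisfies $|s(p)|\le\eta$. On each segment use the piecewise linear map which fixes the end points and sends $0$ to $s(p)$, and use the identity elsewhere. □

### 2.2 Nondegenerate KKT points

A local optimizer on $Z$ is called nondegenerate if strict complementarity and the second order sufficient condition hold. Isolated points of $Z$ are always nondegenerate. At a zero $\bar x$ of $G$ consider the following conditions.

**(N1)** The set $Y_\star(\bar x)=\{y^1,\dots,y^p\}\subset\operatorname{int}Y$ is finite, and each $Z_\star(\bar x,y^i)=\{z^{i0},\dots,z^{is_i}\}$ consists of nondegenerate maximizers.

Then $\varphi=\max_j g_{ij}$ near $(\bar x,y^i)$, where $g_{ij}(x,y)$ is the smooth local optimal value belonging to $z^{ij}$. Put

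$$T_i=(g_{i1}-g_{i0},\dots,g_{is_i}-g_{i0}),\qquad r_i=\min\{s_i,m\}.$$

**(N2)** There are $\lambda_i>0$ and $\mu_{ij}>0$ with $\sum_j\mu_{ij}=1$ such that the functions $L_i=\sum_j\mu_{ij}g_{ij}$ satisfy

$$D_yL_i(\bar x,y^i)=0,\qquad Df(\bar x)=\sum_i\lambda_iD_xL_i(\bar x,y^i).$$

**(N3)** The matrix $D_yT_i(\bar x,y^i)$ has rank $r_i$, and $D^2_yL_i(\bar x,y^i)$ is positive definite on its kernel.

After renumbering, write $T_i=(t_i,T_i')$, where the $r_i$ entries of $t_i$ have linearly independent $y$-gradients. Let $y^i(x)$ be the local minimizer of $L_i(x,\cdot)$ subject to $t_i(x,\cdot)=0$. We obtain smooth functions

$$a_i(x)=L_i(x,y^i(x))\in\mathbb R,\qquad c_i(x)=T_i'(x,y^i(x))\in\mathbb R^{s_i-r_i}.$$

They vanish at $\bar x$, and (N2) gives

$$Df(\bar x)=\sum_i\lambda_i\,Da_i(\bar x). \tag{2.1}$$

**(N4)** The gradients at $\bar x$ of all $a_i$ and of all entries of the $c_i$ are linearly independent, and the critical point $\bar x$ of $f$ on the manifold $\{a=0,\ c=0\}$ is nondegenerate.

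**Definition 2.3** A KKT point $\bar x$ with $G(\bar x)=0$ is *nondegenerate* if (N1)–(N4) hold. Its *Morse index* is the index of the critical point in (N4) plus $\sum_i(s_i-r_i)$. A KKT point with $G(\bar x)>0$ is nondegenerate if $D^2f(\bar x)$ is nonsingular, and it has the usual index.

If all $s_i\le m$, the functions $c_i$ are absent, and the situation is that of the Reduction Ansatz in [14]. The entries of the $c_i$ describe the re-entrant corners.

### 2.3 Exponential integrals

We call a family of smooth functions $h^\varepsilon$ *convergent* if, for $\varepsilon\to0$, it converges locally uniformly with all derivatives. The limit is written $h^0$. Compositions, implicit functions, and the factors in Hadamard's lemma preserve this property. We need Laplace's method in the following form.

**Lemma 2.4** *Let $h^\varepsilon(p,z)$ and $b^\varepsilon(p,z)\ge0$ be convergent near $\{\bar p\}\times Z$, and let $Z'$ be a measurable neighborhood of $\bar z$ in $Z$. Suppose that $\bar z$ is the only minimizer of $h^0(\bar p,\cdot)$ on the closure of $Z'$, that it is nondegenerate, and that $b^0(\bar p,\bar z)>0$. Let $h^\varepsilon_\star(p)$ be the corresponding local minimal value. Then, for $p$ near $\bar p$,*

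$$\int_{Z'}b^\varepsilon e^{-h^\varepsilon/\varepsilon}\,dz=\varepsilon^\kappa\,\beta^\varepsilon(p)\,e^{-h^\varepsilon_\star(p)/\varepsilon}$$

*with a constant $\kappa$ and a convergent family $\beta^\varepsilon$ such that $\beta^0>0$.*

*Proof* Use the active constraints $t\ge0$ as part of a coordinate system $(t,\zeta)$. The Morse lemma with parameters and Hadamard's lemma give $h^\varepsilon=h_\star^\varepsilon+\sum_kt_kh^\varepsilon_k(p,t)+|\zeta|^2$, after a convergent change of $\zeta$. Strict complementarity means $h_k^0>0$.

Insert a cutoff function in these coordinates, substitute $t=\varepsilon t'$ and $\zeta=\sqrt\varepsilon\,\zeta'$, and apply dominated convergence to the integral and its $p$-derivatives. The part removed by the cutoff, multiplied by $e^{h^\varepsilon_\star/\varepsilon}$, is exponentially small with all derivatives. □

**Theorem 2.5** ([4, Theorem 4.2]) *Let $\Theta(\xi,w)$ be smooth on $\mathbb R^r\times\mathbb R^k$, with bounded first and second derivatives, an everywhere positive definite Hessian, and $\Theta\ge\delta|\xi|$ for some $\delta>0$. Then $\Psi(w)=-\ln\int e^{-\Theta(\xi,w)}d\xi$ has an everywhere positive definite Hessian.*

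More precisely, [4] bounds $D^2\Psi$ from below by an average of the Schur complements $\Theta_{ww}-\Theta_{w\xi}\Theta_{\xi\xi}^{-1}\Theta_{\xi w}$.

## 3 Smoothing two quantifiers

### 3.1 Main results

We use three assumptions.

**Assumption 3.1** The set $M$ is nonempty and compact, and $Y_\star(x)\subset\operatorname{int}Y$ at every zero $x$ of $G$.

**Assumption 3.2** The MFCQ holds at every zero of $G$.

**Assumption 3.3** Every KKT point of $P$ is nondegenerate.

For a GSIP, the second part of Assumption 3.1 holds if the index sets $\{y\,|\,v(x,y)\ge0\}$ lie in the interior of $Y$.

Fix a closed ball $B$ with $M\subset\operatorname{int}B$. With $G^\varepsilon$ from (1.1), put

$$M^\varepsilon=\{x\in B\,|\,G^\varepsilon(x)\ge0\},\qquad P^\varepsilon:\ \min f(x)\ \text{ subject to } x\in M^\varepsilon .$$

For $P^\varepsilon$, nondegeneracy and the Morse index have their usual meaning [9].

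**Theorem 3.4** *Let Assumptions 3.1 and 3.2 hold. For all sufficiently small $\varepsilon>0$, the set $M^\varepsilon$ is contained in $\{G>0\}$ and homeomorphic with $M$, and $DG^\varepsilon$ does not vanish at the zeros of $G^\varepsilon$ in $B$. Moreover, $M^\varepsilon\to M$ in the Hausdorff distance.*

**Theorem 3.5** *Let Assumptions 3.1–3.3 hold.*

*(a) The problem $P$ has finitely many KKT points.*

*(b) Each KKT point $\bar x$ has a neighborhood which, for all sufficiently small $\varepsilon>0$, contains exactly one KKT point $x^\varepsilon$ of $P^\varepsilon$. This point is nondegenerate, has the Morse index of $\bar x$, and tends to $\bar x$.*

*(c) For all sufficiently small $\varepsilon>0$, the problem $P^\varepsilon$ has no other KKT points.*

The next result shows that Assumptions 3.2 and 3.3 are generic.

**Theorem 3.6** *There is a degree $D=D(n,m)$ with the following property. Add polynomials of degree at most $D$ to an arbitrary smooth $f$ and, on each piece of $Z$, to an arbitrary smooth $g$. Then for almost all coefficients:*

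*(a) The MFCQ holds at every zero $x$ of $G$ with $Y_\star(x)\subset\operatorname{int}Y$.*

*(b) Every KKT point $x$ with $G(x)>0$ or $Y_\star(x)\subset\operatorname{int}Y$ is nondegenerate.*

In the proofs, $C$ and $\delta$ denote positive constants which do not depend on $\varepsilon$.

### 3.2 Limits of gradients and homeomorphy of the feasible sets

Put $\varphi^\varepsilon=\varepsilon\ln\int_Ze^{g/\varepsilon}dz$, so that $G^\varepsilon+\sqrt\varepsilon=-\varepsilon\ln\int_Ye^{-\varphi^\varepsilon/\varepsilon}dy$. The function $g$ is Lipschitz on compact sets, and the $\varepsilon$-balls in $Y$ and $Z$ have measure at least a fixed power of $\varepsilon$. Hence, on compact sets,

$$|\varphi^\varepsilon-\varphi|\le C\varepsilon|\ln\varepsilon|,\qquad |G^\varepsilon+\sqrt\varepsilon-G|\le C\varepsilon|\ln\varepsilon|. \tag{3.1}$$

**Lemma 3.7** *Let $Y_\star(\bar x)\subset\operatorname{int}Y$.*

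*(a) For $x\to\bar x$ and $\varepsilon\to0$, the gradients $DG^\varepsilon(x)$ are bounded, and their accumulation points lie in $V(\bar x)$.*

*(b) If $\xi\,d(\bar x)>1$ for all $\xi\in V(\bar x)$, then $DG^\varepsilon d\ge1$ in a fixed neighborhood of $\bar x$ for small $\varepsilon$, and $G$ ascends there.*

*Proof* Let $\pi^{x,\varepsilon}$ be the probability measure on $Y\times Z$ with density

$$\exp\Big(\big[(G^\varepsilon+\sqrt\varepsilon-\varphi^\varepsilon)+(g-\varphi^\varepsilon)\big]/\varepsilon\Big).$$

Then $DG^\varepsilon(x)=\int D_xg\,d\pi^{x,\varepsilon}$, which is bounded. Let $\pi$ be a weak limit of these measures. By (3.1), the square bracket tends uniformly to $(G-\varphi)+(g-\varphi)$ at $\bar x$. Both summands are nonpositive, so $\pi$ is carried by the pairs with $y\in Y_\star(\bar x)$ and $z\in Z_\star(\bar x,y)$.

For smooth $\psi$ with compact support in $\operatorname{int}Y$, integration by parts gives

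$$\int\psi(y)\,D_yg\,d\pi^{x,\varepsilon}=\varepsilon\int D\psi(y)\,d\pi^{x,\varepsilon}\to0 .$$

Thus the conditional measures $\pi_y$ of $\pi$ satisfy $\int D_yg\,d\pi_y=0$ for almost every $y$ with respect to the marginal of $\pi$. For these $y$ we have $\int D_xg\,d\pi_y\in V(\bar x)$. Averaging over $y$ proves (a).

The first claim in (b) follows from (a). The second follows because $G^\varepsilon\to G$. □

*Proof of Theorem 3.4* By (3.1) we have $G^\varepsilon<G$ on $B$ for small $\varepsilon$, so $M^\varepsilon\subset\{G>0\}$. The MFCQ, upper semicontinuity of $V$, and a partition of unity yield a vector field $d$ with $\xi\,d(x)\ge2$ whenever $G(x)=0$ and $\xi\in V(x)$. By Lemma 3.7(b) and compactness, $G^{-1}(0)$ has a neighborhood in which $G$ ascends and $DG^\varepsilon d\ge1$ for small $\varepsilon$. This neighborhood eventually contains all zeros of $G^\varepsilon$ in $B$. Lemma 2.2 gives the remaining assertions. □

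### 3.3 The local form of the smoothed constraint

**Lemma 3.8** *Let $\bar x$ be a nondegenerate KKT point with $G(\bar x)=0$. Near $\bar x$ we have*

$$G^\varepsilon(x)=-\varepsilon\ln\sum_{i=1}^p\exp\Big(-\frac{a_i^\varepsilon(x)+R_i^\varepsilon(x,c_i^\varepsilon(x))}{\varepsilon}\Big)+E^\varepsilon(x). \tag{3.2}$$

*Here $a_i^\varepsilon$, $c_i^\varepsilon$ and $E^\varepsilon/\varepsilon$ are convergent with limits $a_i$, $c_i$ and $0$. The smooth functions $R_i^\varepsilon(x,c)$ have the following properties.*

*(a) The family $\Psi_i^\varepsilon(x,w)=R_i^\varepsilon(x,\varepsilon w)/\varepsilon$ is convergent. The function $\Psi_i=\Psi_i^0(\bar x,\cdot)$ has a positive definite Hessian and exactly one critical point.*

*(b) The derivative $D_cR_i^\varepsilon$ is bounded, and $D_xR_i^\varepsilon\to0$ for $(\varepsilon,c)\to0$, uniformly in $x$.*

*(c) For small $(\varepsilon,c)$ we have $D_cR_i^\varepsilon(x,c)\,c\ge\delta|c|-C\varepsilon$.*

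If $s_i=r_i$, the variables $c$ and $w$ are absent.

*Proof* *Step 1: the inner integral.* Fix $i$ and omit it from the notation. Partition $Z$ into measurable neighborhoods $Z_j$ of the points $z^{j}$, such that the closure of each contains only one of these points. By Lemma 2.4, the functions $g_j^\varepsilon=\varepsilon\ln\int_{Z_j}e^{g/\varepsilon}dz$ are convergent near $(\bar x,y^i)$ with limits $g_j$, and

$$e^{\varphi^\varepsilon/\varepsilon}=\sum_{j=0}^s e^{g_j^\varepsilon/\varepsilon}.$$

Define $L^\varepsilon$, $T^\varepsilon$, $a^\varepsilon$ and $c^\varepsilon$ from the $g_j^\varepsilon$ as in Sect. 2.2, with the same weights $\mu_j$. These families are convergent. We have $g_j^\varepsilon=L^\varepsilon+\Lambda_j(T^\varepsilon)$ with the linear forms

$$\Lambda_j(\tau)=\tau_j-\sum_{k=1}^s\mu_k\tau_k\qquad(\tau\in\mathbb R^s,\ \tau_0:=0).$$

Since all weights are positive, $\max_j\Lambda_j(\tau)\ge\delta|\tau|$.

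*Step 2: the outer integral near $y^i$.* Use the first $r$ entries $t$ of $T^\varepsilon$ as part of a coordinate system $(t,y')$ for $y$. Multiply $e^{-\varphi^\varepsilon/\varepsilon}$ by a cutoff function $\chi_1(t)\chi_2(y')$ which equals one near $y^i$.

If $s<m$, then $T^\varepsilon=t$. By (N3) we may integrate $e^{-L^\varepsilon/\varepsilon}$ over $y'$ with Lemma 2.4, which replaces $L^\varepsilon$ by its minimum over $y'$. If $s\ge m$, there is no variable $y'$.

In both cases Hadamard's lemma writes the resulting function as $a^\varepsilon(x)+\rho^\varepsilon(x,t)\,t$, and it gives $T^\varepsilon=(t,\ c^\varepsilon(x)+A^\varepsilon(x,t)\,t)$. By (N2), $\rho^0(\bar x,0)=0$. Regarding $c$ as an independent variable, put

$$\ell_j(x,t,c)=\rho^\varepsilon t+\Lambda_j(t,\ c+A^\varepsilon t),\qquad \theta=\varepsilon\ln\sum_je^{\ell_j/\varepsilon}.$$

The localized outer integral equals $\varepsilon^\kappa\exp\big(-[a^\varepsilon(x)+R^\varepsilon(x,c^\varepsilon(x))]/\varepsilon\big)$ for some $\kappa$, where

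$$R^\varepsilon(x,c)=-\varepsilon\ln\Big(\varepsilon^{-r}\int b^\varepsilon(x,t)\,e^{-\theta/\varepsilon}\,dt\Big).$$

Here $b^\varepsilon$ is the product of $\chi_1$ and a convergent family with positive limit. Choose the support of $\chi_1$ and the neighborhood of $\bar x$ so small that, on them,

$$\delta(|t|+|c|)\le\max_j\ell_j\le\theta\le C(|t|+|c|+\varepsilon). \tag{3.3}$$

*Step 3: formula (3.2).* Let $J=\int_Ye^{-\varphi^\varepsilon/\varepsilon}dy$, and let $J'$ be the part which remains after subtracting the $p$ localized integrals. Its integrand is supported where $\varphi\ge3\delta_1$, for some $\delta_1>0$. For $x$ sufficiently near $\bar x$ and small $\varepsilon$ we have $J\ge e^{-\delta_1/\varepsilon}$.

The derivatives of order $k$ of $J$ are $O(\varepsilon^{-k})J$, and those of $J'$ are $O(e^{-2\delta_1/\varepsilon})$. Hence $E^\varepsilon=\varepsilon\ln(1-J'/J)$ is exponentially small with all derivatives. Replacing $a_i^\varepsilon$ by $a_i^\varepsilon-\kappa_i\varepsilon\ln\varepsilon-\sqrt\varepsilon$ gives (3.2).

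*Step 4: part (a).* Substitute $t=\varepsilon\xi$ and $c=\varepsilon w$. By (3.3), each $(x,w)$-derivative of the integrand is bounded by a polynomial in $|\xi|$ times $e^{-\delta|\xi|}$. So $\Psi^\varepsilon$ is convergent, and up to an additive constant

$$\Psi(w)=-\ln\int e^{-\Theta(\xi,w)}d\xi,\qquad \Theta=\ln\Big(1+\sum_{j=1}^se^{\tau_j}\Big)-\sum_{j=1}^s\mu_j\tau_j ,$$

where $\tau=(\xi,\ w+A^0(\bar x,0)\xi)$. The map $(\xi,w)\mapsto\tau$ is a linear isomorphism. Thus $\Theta$ has a positive definite Hessian, and so has $\Psi$ by Theorem 2.5. By (3.3), $\Psi(w)\ge\delta|w|-C$. Hence $\Psi$ has exactly one critical point.

*Step 5: parts (b) and (c).* Let $\langle\cdot\rangle$ denote the mean with respect to the weight $b^\varepsilon e^{-\theta/\varepsilon}dt$. Integrating over $|t|\le\varepsilon$ shows that the total weight is at least $C^{-1}\varepsilon^re^{-C|c|/\varepsilon}$. For fixed $t_1>0$, the integral of $e^{-\theta/\varepsilon}$ over the part of the support with $|t|\ge t_1$ is at most $Ce^{-\delta t_1/\varepsilon}$. This is negligible in comparison for $(\varepsilon,c)\to0$. Consequently,

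$$\langle|t|\rangle\to0,\qquad \int|Db^\varepsilon|\,e^{-\theta/\varepsilon}dt\le C\int b^\varepsilon e^{-\theta/\varepsilon}dt .$$

Now $D_cR^\varepsilon=\langle D_c\theta\rangle$ is bounded. Also $D_xR^\varepsilon=\langle D_x\theta\rangle+O(\varepsilon)$ with $D_x\theta=O(|t|)$. This proves (b).

For (c), note that $D_t\ell_j\,t+D_c\ell_j\,c=\ell_j+O(|t|^2)$. The weights $q_j=e^{(\ell_j-\theta)/\varepsilon}$ sum to one and satisfy $\sum_jq_j\ell_j\ge\theta-\varepsilon\ln(s+1)$. If the support of $\chi_1$ is small enough, (3.3) yields

$$D_t\theta\,t+D_c\theta\,c=\sum_jq_j\ell_j+O(|t|^2)\ \ge\ \delta|c|-C\varepsilon .$$

Integration by parts gives

$$\int b^\varepsilon\,(D_t\theta\,t)\,e^{-\theta/\varepsilon}dt=\varepsilon\int(rb^\varepsilon+D_tb^\varepsilon\,t)\,e^{-\theta/\varepsilon}dt,$$

so $\langle D_t\theta\,t\rangle=O(\varepsilon)$. Taking means in the preceding inequality proves (c). □

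### 3.4 KKT points and their indices

*Proof of Theorem 3.5(b)* If $G(\bar x)>0$, both problems are unconstrained near $\bar x$, and the claim is clear. Let $G(\bar x)=0$.

By (N4) there are functions $u(x)$ with $u(\bar x)=0$ such that $(a,c,u)=(a^\varepsilon(x),c^\varepsilon(x),u(x))$ is a convergent family of local coordinate systems. Write $f^\varepsilon(a,c,u)$ for the objective function in these coordinates. By (2.1) and (N4), at the origin

$$D_af^0=(\lambda_1,\dots,\lambda_p),\quad D_cf^0=0,\quad D_uf^0=0,\quad \det D_u^2f^0\ne0 .$$

Put $\bar\lambda=\sum_i\lambda_i$.

*Step 1: an a priori estimate.* Consider KKT points of $P^\varepsilon$ which tend to $\bar x$ along a sequence $\varepsilon\to0$. Since $Df(\bar x)\neq0$, they satisfy $G^\varepsilon=0$ and $Df=\gamma DG^\varepsilon$ with $\gamma>0$. Let $\pi_i$ be the share of the $i$th term in the sum in (3.2). By Lemma 3.8(b),

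$$D_{a_i}G^\varepsilon=\pi_i+o(1),\qquad D_{c_i}G^\varepsilon=\pi_i\,D_cR_i^\varepsilon+o(1).$$

Since $\sum_i\pi_i=1$, the equations for the $a$-derivatives give $\gamma\to\bar\lambda$ and $\pi_i\to\lambda_i/\bar\lambda>0$. Those for the $c$-derivatives then give $D_cR_i^\varepsilon\to0$. Lemma 3.8(c) forces $c_i=O(\varepsilon)$, and Lemma 3.8(a) gives $R_i^\varepsilon=O(\varepsilon)$. Finally, $G^\varepsilon=0$ implies $a_i+R_i^\varepsilon=-\varepsilon\ln\pi_i-E^\varepsilon$. Therefore

$$(a,c)=O(\varepsilon). \tag{3.4}$$

*Step 2: existence and uniqueness.* Put $a=\varepsilon\alpha$ and $c=\varepsilon w$. By Lemma 3.8, $\Gamma^\varepsilon(\alpha,w,u)=G^\varepsilon/\varepsilon$ is convergent, and

$$\Gamma^0(\alpha,w,0)=-\ln\sum_ie^{-\alpha_i-\Psi_i(w_i)} .$$

The KKT system becomes

$$\begin{aligned}
D_{(a,c)}f^\varepsilon(\varepsilon\alpha,\varepsilon w,u)-\gamma\,D_{(\alpha,w)}\Gamma^\varepsilon&=0,\\
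D_uf^\varepsilon(\varepsilon\alpha,\varepsilon w,u)-\varepsilon\gamma\,D_u\Gamma^\varepsilon&=0,\\
\Gamma^\varepsilon&=0 .
\end{aligned}\tag{3.5}$$

Its left hand side is convergent. In the limit system, the second line involves only $u$ and has the locally unique solution $u=0$. The other lines then say that

$$\gamma=\bar\lambda,\qquad D\Psi_i(w_i)=0,\qquad e^{-\alpha_i-\Psi_i(w_i)}=\pi_i:=\lambda_i/\bar\lambda .$$

By Lemma 3.8(a) there is exactly one solution. At this solution, $S=-\bar\lambda D^2_{(\alpha,w)}\Gamma^0$ is block diagonal, with blocks

$$\bar\lambda\,(\operatorname{diag}\pi-\pi\pi^\top),\qquad -\lambda_1D^2\Psi_1,\ \dots,\ -\lambda_pD^2\Psi_p .$$

The kernel $\mathcal T$ of $D_{(\alpha,w)}\Gamma^0$ consists of the vectors whose $\alpha$-part is orthogonal to $\pi$. The first block is positive definite on $\pi^\perp$, and the other blocks are negative definite. Hence $S|_{\mathcal T}$ is nonsingular, with $\sum_i(s_i-r_i)$ negative eigenvalues.

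The Jacobian of the limit system is block triangular. Its diagonal blocks are $D_u^2f^0$ and the matrix $S$ bordered by $D_{(\alpha,w)}\Gamma^0$, so it is nonsingular. Thus (3.5) has a locally unique solution for small $\varepsilon$. It defines a KKT point $x^\varepsilon\to\bar x$ with positive multiplier.

By (3.4), any sequence of KKT points tending to $\bar x$ is bounded in the rescaled variables. It therefore tends to the solution of the limit system, and eventually coincides with $x^\varepsilon$. This proves uniqueness in a fixed neighborhood of $\bar x$.

*Step 3: the index.* Consider the Hessian of the Lagrangian $f^\varepsilon(\varepsilon\alpha,\varepsilon w,u)-\varepsilon\gamma\Gamma^\varepsilon$ at $x^\varepsilon$. Its diagonal blocks are $\varepsilon(S+o(1))$ and $D^2_uf^0+o(1)$, and its mixed block is $O(\varepsilon)$.

Scale the $(\alpha,w)$-directions by $\varepsilon^{-1/2}$. Then the Hessian tends to $\operatorname{diag}(S,D_u^2f^0)$, and the tangent space of the constraint tends to the product of $\mathcal T$ with the $u$-space. So $x^\varepsilon$ is nondegenerate, and its index is the one in Definition 2.3. □

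*Proof of Theorem 3.5(a) and (c)* The set of KKT points is closed, by the MFCQ and upper semicontinuity of $V$. An open neighborhood as in part (b) cannot contain a second KKT point of $P$, since it would then contain two KKT points of $P^\varepsilon$. Compactness gives (a).

Now let KKT points of $P^\varepsilon$ tend to some $\bar x$ for $\varepsilon\to0$. Then $\bar x\in M$. If $Df(\bar x)\neq0$, the constraint is eventually active, so $G(\bar x)=0$. By Lemma 3.7(a) and the MFCQ, the multipliers are bounded and $\bar x$ is a KKT point. Together with (b) this gives (c). □

### 3.5 Genericity

*Proof of Theorem 3.6* A *configuration* consists of the following objects:

- a point $x$ and distinct points $y^1,\dots,y^p\in\operatorname{int}Y$;
- for each $i$, distinct points $z^{i0},\dots,z^{is_i}$ in prescribed open faces $Z_{ij}$ of $Z$;
- positive weights $\lambda_i$ and $\mu_{ij}$ with $\sum_j\mu_{ij}=1$.

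With $g$ evaluated at $(x,y^i,z^{ij})$, consider the system

$$g=0,\qquad D_z(g|_{Z_{ij}})=0,\qquad \sum_j\mu_{ij}D_yg=0,\qquad Df=\sum_{i,j}\lambda_i\mu_{ij}D_xg . \tag{3.6}$$

It has as many equations as unknowns. By Carathéodory's theorem, each KKT point in (b) yields a solution with optimal $y^i$ and $z^{ij}$, with $0\le p\le n$ and $s_i\le n+m$.

Choose $D$ so that polynomials of degree at most $D$ have arbitrary 2-jets at any $(n+2)(n+m+2)$ distinct points. Use charts in which $Z$ is an orthant. The map sending a configuration and a perturbation to the weights and to the 2-jets of the perturbed data is then a submersion. For fixed weights, (3.6) consists of independent linear conditions on these jets. This has two consequences for almost every perturbation.

First, the solutions of (3.6) are isolated, by Sard's theorem. Second, a given semialgebraic set of weights and jets is avoided if its codimension exceeds the number of unknowns, since its preimage has smaller dimension than the space of perturbations. The second fact excludes the following events.

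1. *The MFCQ fails.* Then (3.6) holds with $0$ in place of $Df$, with $p\le n+1$ and $\sum_i\lambda_i=1$. There is one unknown less.
2. *Some $Z_\star(x,y^i)$ contains a further point.* The first two conditions in (3.6) for this point add one more equation than unknowns.
3. *$G(x)=0$, and $Y_\star(x)$ contains a further point.* As an interior minimizer of $\varphi(x,\cdot)$, it satisfies the first three conditions in (3.6) with at most $m+1$ points $z$. It has no weight $\lambda$, so again there is one equation too many. This also excludes $p=0$ at zeros of $G$.
4. *Some $z^{ij}$ is degenerate, or some $D_yT_i$ has rank less than $r_i$.* These are nontrivial algebraic conditions on quantities which (3.6) leaves free.
5. *The restricted Hessian in (N3) is singular, or the gradients in (N4) are independent and the restricted Hessian there is singular.* These are semialgebraic conditions on the weights and 2-jets. If $\tau I$ is added to all $D_y^2g$, or to $D^2f$, respectively, they hold for only finitely many $\tau$. So they have positive codimension among the solutions of (3.6).

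This proves (a), (N1), (N2), and nondegeneracy in the case $G(x)>0$. If $s_i<m$, the point $y^i$ minimizes $L_i=\varphi$ locally on the manifold $\{T_i=0\}$. The nonsingular restricted Hessian is thus positive definite, and (N3) follows.

It remains to prove the linear independence in (N4). The gradient of $a_i$, and that of each entry of $c_i$, has the form $\sum_j\omega_jD_xg_{ij}$ with $\sum_j\omega_jD_yg_{ij}=0$. For $a_i$ the vector $\omega$ is $(\mu_{ij})_j$, whose entries sum to one. For an entry of $c_i$ the entries of $\omega$ sum to zero, and $(\omega_j)_{j>r_i}$ is the corresponding unit vector. These coefficient vectors are linearly independent.

A linear relation between the gradients would therefore allow the products $\lambda_i\mu_{ij}$ to move along a line without violating (3.6). This is impossible, since the solutions are isolated. □

## 4 Two obstructions

In this section, a small perturbation is a smooth perturbation of all defining functions which is uniformly small together with its first derivatives.

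### 4.1 Mollifiers fail for generalized semi-infinite programs

A mollifier is a smooth function $\eta\ge0$ with compact support and integral one. We put $\eta_\varepsilon(x)=\varepsilon^{-n}\eta(x/\varepsilon)$.

**Theorem 4.1** *For every mollifier $\eta$ on $\mathbb R^4$ there is a GSIP with $n=4$ and $m=1$ such that it and all its sufficiently small perturbations have the following properties. Assumption 3.1 holds, and there is a nondegenerate KKT point $\bar x$ of index $2$. For all small $\varepsilon>0$, the function $f$ has a nondegenerate KKT point of index $1$ on $\{\eta_\varepsilon*G\ge0\}$, and this point tends to $\bar x$.*

*Proof* *Step 1: a piecewise linear model.* Let

$$H(\zeta)=\min\{\max(\zeta_1,\zeta_2),\ \max(\zeta_3,\zeta_4)\},\qquad c=(-2,1,-1,2)^\top,\qquad \zeta^0=(-3,0,0,-3)^\top .$$

Along the line $\zeta^0+\tau c$, the function $H$ selects the coordinates $3,1,2,3,4,2$ in this order, with breakpoints $\tau=-3,-1,0,1,3$.

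For a continuous weight $\rho$ with compact support, $\zeta\mapsto\int\rho(\tau)H(\zeta+\tau c)\,d\tau$ is $C^2$ wherever this pattern persists. A breakpoint $\tau$ leading from coordinate $j$ to coordinate $k$ contributes $\rho(\tau)(u_k-u_j)^2/(c_k-c_j)$ to the second derivative in direction $u$. If $\rho=1$ at all breakpoints, the sum is

$$Q(u)=-(u_1-u_3)^2+\tfrac13(u_1-u_2)^2-\tfrac12(u_2-u_3)^2+\tfrac13(u_3-u_4)^2-(u_2-u_4)^2 .$$

With $h=u_2-u_3$ this equals

$$\tfrac12h^2-\tfrac23\big(u_1-u_3+\tfrac h2\big)^2-\tfrac23\big(u_4-u_2-\tfrac h2\big)^2 .$$

Modulo $\mathbf 1=(1,1,1,1)^\top$, the form $Q$ has one positive and two negative eigenvalues.

Let $\rho$ be the marginal density of the first variable under $\eta$, and choose $\tau_0$ with $\rho(\tau_0)>0$. For $\bar\zeta=\vartheta\zeta^0-\tau_0c$ with small $\vartheta>0$, all breakpoints are close to $\tau_0$. Next choose an invertible matrix $A$ with first column $-c$ and sufficiently small other columns, and put

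$$F(\zeta)=\int\eta(\xi)\,H(\zeta-A\xi)\,d\xi .$$

Integrating over $\xi_1$ first shows that $D^2F(\bar\zeta)$ is as close to $\rho(\tau_0)Q$ as we wish, and that all entries of $\pi=DF(\bar\zeta)$ are positive. Since $F(\zeta+s\mathbf 1)=F(\zeta)+s$, we may shift $\bar\zeta$ along $\mathbf 1$ so that $F(\bar\zeta)=0$. Then $A^{-1}\bar\zeta$ is a nondegenerate KKT point of index $1$ of

$$\min\ \pi Aw\quad\text{subject to}\quad \big(\eta*(H\circ A)\big)(w)\ge0 . \tag{4.1}$$

*Step 2: the GSIP.* Put $\zeta(x)=Ax-|x|^2\mathbf 1$, $f(x)=\pi Ax$, $Y=[-2,2]$ and $Z=\{0,1,2\}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero for $y\le-\frac12$, and one for $y\ge\frac12$. Define

$$g_j=2(1-\chi(y))\,\zeta_{1+j}(x)+2\chi(y)\,\zeta_{3+j}(x)+1-y^2\quad(j=0,1),\qquad g_2=y^2-1 .$$

This is a GSIP with $v=(-g_1,-g_2)$. Near $x=0$ we have $G=H\circ\zeta$. Evaluation at $y=0$ shows that $G\le-1$ for large $|x|$, and $\varphi\ge3$ on $\partial Y$. Hence Assumption 3.1 holds, also after small perturbations.

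After a small perturbation we still have $G=H\circ\zeta$ near $0$, where $\zeta_1,\dots,\zeta_4$ now denote the values at which $g_0$ and $g_1$ cross $g_2$ near $y=\mp1$. The new map $\zeta$ has a zero $\bar x$ near $0$, and $D\zeta(\bar x)$ is close to $A$.

Each $D\zeta_k$ is a convex combination of the $x$-gradients of the two crossing functions, with positive weights that cancel their $y$-derivatives. Moreover, $Df(\bar x)$ is a positive combination of the four independent vectors $D\zeta_k(\bar x)$. So (N1)–(N4) hold with $p=2$, $s_i=2$ and $r_i=1$, and the index is $2$.

In the variable $w=(x-\bar x)/\varepsilon$, the functions $(f-f(\bar x))/\varepsilon$ and $(\eta_\varepsilon*G)/\varepsilon$ converge locally in $C^2$ to $Df(\bar x)w$ and $\eta*(H\circ D\zeta(\bar x))$, because derivatives can be put on $\eta$. These limits are locally $C^2$-close to the data of (4.1). Hence the KKT point of index $1$ persists. □

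By Theorem 3.6, applied with polynomials cut off outside a large ball, some of these problems also satisfy Assumptions 3.2 and 3.3.

### 4.2 No smoothing exists for three quantifiers

With a finite set $I$, consider

$$P_3:\quad\min f(x)\quad\text{subject to}\quad\forall\,y\in Y\ \ \exists\,i\in I\ \ \forall\,j\in\{1,2\}:\ \ g_{ij}(x,y)\ge0 .$$

Now $G=\min_y\max_i\min_jg_{ij}$. By distributivity, $G$ is the minimum of the functions $G_\sigma=\min_y\max_ig_{i\sigma(i)}$ over all choices $\sigma:I\to\{1,2\}$. Let $V(x)$ be the convex hull of the sets $V_\sigma(x)$ from Sect. 2.1 with $G_\sigma(x)=G(x)$. The MFCQ and KKT points are then given by Definition 2.1. We write $M_t=\{x\in M\,|\,f(x)\le t\}$.

**Theorem 4.2** *Let $K$ be a nonempty finite simplicial complex. There are a problem $P_3$ with polynomial data of degree at most two, a ball $B$, and $\delta>0$ such that this problem and all its sufficiently small perturbations have the following properties.*

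*(a) The set $M$ lies in $\operatorname{int}B$, and the MFCQ holds at all zeros of $G$. There is at most one KKT point with $|f|\le2\delta$, and exactly one if $K$ is not contractible.*

*(b) The set $M_{-\delta}$ is homotopy equivalent to $K$, and $M_\delta$ is contractible.*

*(c) Let $\widetilde G\in C^2$ be sufficiently close to $G$, uniformly on $B$, with $D\widetilde G\ne0$ at its zeros. Suppose that all KKT points of $f$ on $\{x\in B\,|\,\widetilde G(x)\ge0\}$ are nondegenerate. Then, for every $\nu$ and every field $\mathbb F$, at least $\dim\widetilde H_{\nu-1}(K;\mathbb F)$ of them have index $\nu$ and satisfy $|f|\le2\delta$.*

If $K$ consists of $N+1$ points, every such smoothing has at least $N$ KKT points in a range of levels where $P_3$ has one. For $N\ge2$ this rules out any analogue of Theorem 3.5, even with a smoothing that depends on $f$.

We first construct a piecewise linear model. Regard $K$ as a subcomplex of the boundary of the simplex with vertices $1,\dots,k$. A *nonface* is a nonempty subset of $\{1,\dots,k\}$ which is not a simplex of $K$. Choose $q$ and a map $\tau$ from $\{-1,1\}^q$ onto the set of nonfaces with $\tau(-\sigma)=\tau(\sigma)$. Put

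$$W=\Big\{w\in\mathbb R^k\,\Big|\,\sum_jw_j=0\Big\},\qquad X=\mathbb R^q\times W,$$

and for $x'=(e,w)\in X$ define

$$h_\sigma(w)=\max_{j\in\tau(\sigma)}w_j+\frac1k\max_{1\le j\le k}w_j,\qquad H_\sigma(x')=\sigma\cdot e+h_\sigma(w),\qquad H=\min_\sigma H_\sigma .$$

The function $H_\sigma$ is the support function of a polytope $F_\sigma$ of full dimension in $\{\sigma\}\times W$. Let

$$A(x')=\operatorname{conv}\{a\,|\,a\in F_\sigma\text{ and } a\cdot x'=H_\sigma(x')=H(x')\text{ for some }\sigma\}.$$

**Lemma 4.3** *The set $\{H>0\}$ is homotopy equivalent to $K$. There is $c_0>0$ with $|a|\ge c_0$ for all $x'\ne0$ and $a\in A(x')$.*

*Proof* We have $H>0$ exactly when $|\sigma\cdot e|<h_\sigma(w)$ for all $\sigma$. So we may shrink $e$ to $0$ and normalize $\max_jw_j=1$. Then the numbers $\beta_j=(1-w_j)/k$ are barycentric coordinates on the boundary of the simplex.

With $\vartheta=(k+1)/k^2$, positivity of all $h_\sigma$ means that $\{j\,|\,\beta_j\ge\vartheta\}$ is a simplex of $K$. The set of these $\beta$ contains $K$. Since $\vartheta<1/(k-1)$, the vector $(\max\{\beta_j-\vartheta,0\})_j$ is nonzero, and its normalization lies in $K$. The straight line homotopy to this point stays in the set, and it keeps $K$ inside $K$. This proves the first claim.

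For the second, $A$ is upper semicontinuous and constant on open rays, so it suffices to show $0\notin A(x')$ for $x'\neq0$. Suppose $0\in A(x')$. Then $H(x')=0$. Since $H(e,0)<0$ for $e\ne0$, we have $w\ne0$. By the symmetry of $\tau$, all $h_\sigma(w)$ are nonnegative.

Write $0$ as a convex combination, with positive weights, of active linear forms $\sigma\cdot e+w_j+w_{j'}/k$. Here $j$ and $j'$ attain the two maxima in $h_\sigma$. The $w$-parts cancel, so $h_\sigma(w)=0$ for each $\sigma$ that occurs. Hence $w_j<0<w_{j'}$ in every term.

A linear form vanishes on $W$ only if its $k$ coefficients are equal, so here they all equal $(k+1)/k^2$. But an index with $w_{j'}>0$ receives at most $1/k$. This is a contradiction. □

The forms which make up $H$ are highly dependent. The next lemma obtains $H$ from independent forms, each used only once.

**Lemma 4.4** *There are $m$ and linear forms $z_1,\dots,z_N$ on $X\times\mathbb R^m$, with $N=1+\dim X+m>2q$, which have the following properties. Let $J_\sigma$ arise from $\{1,\dots,N\}$ by deleting, for each $i\le q$, the index $i$ if $\sigma_i=1$ and the index $q+i$ if $\sigma_i=-1$.*

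*(a) The forms $x_0+z_\ell$ are linearly independent on $\mathbb R\times X\times\mathbb R^m$.*

*(b) The convex combinations of the $z_\ell$, $\ell\in J_\sigma$, which do not depend on $y$ are exactly the forms $a\cdot x'$ with $a\in F_\sigma$. Consequently, $\min_y\max_{\ell\in J_\sigma}z_\ell(x',y)=H_\sigma(x')$.*

*(c) There is $c_1>0$ with $\max_{\ell\in J_\sigma}z_\ell(0,y)\ge c_1|y|$ for all $\sigma$ and $y$.*

*Proof* Let $\Pi$ be the convex hull of all $F_\sigma$. Since $\{1,\dots,k\}$ is a nonface, its support function $\max_\sigma H_\sigma$ is positive off the origin. So $0\in\operatorname{int}\Pi$. The projection of $\Pi$ to $\mathbb R^q$ is the cube $[-1,1]^q$. Hence

$$\Pi=\{a\,|\,a\cdot p_\ell\le1,\ \ell=1,\dots,N\},$$

where $p_i=-p_{q+i}$ is the $i$th unit vector of $\mathbb R^q$ for $i\le q$, and all other $p_\ell$ have a nonzero $W$-component. The polytope $F_\sigma$ is the face of $\Pi$ on which the inequalities with $\ell\notin J_\sigma$ are active. At its relative interior points all other inequalities are strict.

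Since $\Pi$ is bounded, the $p_\ell$ span $X$, and there are $\omega_\ell>0$ with $\sum\omega_\ell=1$ and $\sum\omega_\ell p_\ell=0$. On the hyperplane $\{z\in\mathbb R^N\,|\,\sum\omega_\ell z_\ell=0\}$, the map $x'=-\sum\omega_\ell z_\ell p_\ell$ is onto $X$. Complete it to linear coordinates $(x',y)$. This defines the forms $z_\ell(x',y)$, and (a) holds.

A combination $\sum\mu_\ell z_\ell$ with $\sum\mu_\ell=1$ equals $a\cdot x'$ if and only if

$$\mu_\ell=\omega_\ell\,(1-a\cdot p_\ell)\quad\text{for all }\ell .$$

This proves the first part of (b). The second is linear programming duality.

For (c), let $x'=0$ and $z_\ell\le0$ for all $\ell\in J_\sigma$. A relative interior point of $F_\sigma$ gives a relation $\sum_{\ell\in J_\sigma}\mu_\ell z_\ell=0$ with positive coefficients. So these $z_\ell$ vanish. The remaining $q$ vectors $p_\ell$ are independent, and thus $z=0$. Homogeneity gives (c). □

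*Proof of Theorem 4.2* *Step 1: the problem.* Let $x=(x_0,x')$, $f(x)=x_0$, and

$$g_\ell(x,y)=x_0+z_\ell(x',y)-|x|^2,\qquad \ell=1,\dots,N .$$

The pairs $(g_{i1},g_{i2})$ of $P_3$ are $(g_i,g_{q+i})$ for $i\le q$, and $(g_\ell,1)$ for $\ell>2q$. Choices which contain the constant $1$ play no role near the zeros of $G$, also after perturbation. The other choices are the sets $J_\sigma$.

Taking $y=0$ gives $G\le C|x|-|x|^2$. Choose $B$ so that this bound is at most $-1$ outside $\operatorname{int}B$. By Lemma 4.4(c), there is a ball $Y$ around $0$ whose interior contains all minimizers in Lemma 4.4(b) for $x\in B$. Then, on $B$,

$$G(x)=x_0+H(x')-|x|^2\quad\text{wherever either side is less than }1. \tag{4.2}$$

At a zero of $G$, the elements of $V(x)$ have the form $(1-2x_0,\ a-2x')$ with $a\in A(x')$. Both a KKT point and a violation of the MFCQ require $a=2x'$. This gives $H(x')=2|x'|^2$, and hence $x_0-x_0^2=-|x'|^2$. In particular $x_0\neq\frac12$, so the MFCQ holds.

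At a KKT point we have $x_0<\frac12$. Then either $x=0$, or $|x'|\ge c_0/2$ by Lemma 4.3, and $x_0$ is bounded away from $0$. For small $\delta$, no KKT point other than $0$ satisfies $|f|\le2\delta$.

*Step 2: KKT points after perturbation.* The inclusion $M\subset\operatorname{int}B$ and the MFCQ persist. By Lemma 4.4(a), the $N$ perturbed functions $g_\ell$ have a unique common zero $(\bar x,\bar y)$ near the origin. We claim that $\bar x$ is the only possible KKT point with $|f|\le2\delta$.

Otherwise there is a sequence of perturbations tending to zero with such KKT points $x\ne\bar x$. By Step 1 and upper semicontinuity, $x\to0$. Put $\varrho=|x-\bar x|$. Each pair $(\sigma,y)$ which contributes to $V(x)$ satisfies $\max_{\ell\in J_\sigma}g_\ell(x,y)=0$. Lemma 4.4(c) gives first $y\to0$, and then $|y-\bar y|\le C\varrho$.

Rescale around $(\bar x,\bar y)$ by $1/\varrho$ and pass to a subsequence. The functions $g_\ell/\varrho$ tend to $x_0+z_\ell$ locally in $C^1$, and $(x-\bar x)/\varrho$ tends to a unit vector $\hat x$. Feasibility gives $\hat x_0+H(\hat x')\ge0$. By Lemma 4.4(b), the limit of the KKT condition writes $0$ as a convex combination of vectors $a\in F_\sigma$ with

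$$\hat x_0+a\cdot\hat x'=\hat x_0+H_\sigma(\hat x')=0 .$$

Hence $\hat x'\ne0$ and $0\in A(\hat x')$, contrary to Lemma 4.3.

*Step 3: lower level sets.* Let $S(r)=\{x'\,|\,|x'|^2-H(x')\le r\}$. For $r>0$ this set is star-shaped. For $r<0$ it meets the ray through a unit vector $\omega$ exactly when $H(\omega)\ge2\sqrt{-r}$, and then in an interval with midpoint $H(\omega)\omega/2$. By semialgebraic triviality [3, Sect. 9.3], the inclusion $S(r)\subset\{H>0\}$ is a homotopy equivalence for all $r<0$ near $0$.

For the unperturbed problem and small $|t|,|s|$, put

$$\mathcal N(t,s)=\{x\in B\,|\,x_0\le t,\ G(x)\ge-s\}.$$

By (4.2), raising $x_0$ to $t$ deforms $\mathcal N(t,s)$ onto $\{t\}\times S(t-t^2+s)$. With Lemma 4.3 this proves (b) for the unperturbed problem and small $\delta$.

The levels $t=\pm\delta$ contain no KKT point, and the MFCQ holds. So there is a vector field $d$ such that, on the zero set of $\min\{G,t-f\}$, we have $\xi d\ge2$ for $\xi\in V(x)$ where $G=0$, and $-Df\,d\ge2$ where $f=t$. Apply Lemma 3.7(b) to the active functions $G_\sigma$, and use upper semicontinuity. It follows that $\min\{G,t-f\}$ ascends in a fixed neighborhood of this zero set, for all small perturbations. Lemma 2.2 proves (b).

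If no KKT point had $|f|\le\delta$, the same argument at each level $t\in[-\delta,\delta]$ would show that all these sets $M_t$ are homeomorphic. Then $K$ would be contractible. This completes the proof of (a).

*Step 4: part (c).* Let $\widetilde M_t=\{x\in B\,|\,\widetilde G\ge0,\ f\le t\}$. Choose levels $t_\pm$ near $\pm\delta$ which contain no KKT point of the smooth problem. If $f$ and $\widetilde G$ differ from the unperturbed $f$ and $G$ by at most $s$, then

$$\mathcal N(t_\pm-s,-s)\subset\widetilde M_{t_\pm}\subset\mathcal N(t_\pm+s,s).$$

For $s$ small compared with $\delta$, Step 3 shows that the composite inclusions are homotopy equivalences. The outer sets are contractible for $t_+$, and homotopy equivalent to $K$ for $t_-$. Hence the $\nu$th homology group of the pair $(\widetilde M_{t_+},\widetilde M_{t_-})$ has dimension at least $\dim\widetilde H_{\nu-1}(K;\mathbb F)$.

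Up to homotopy, $\widetilde M_{t_+}$ arises from $\widetilde M_{t_-}$ by attaching one $\nu$-cell for each KKT point of index $\nu$ between these levels [9]. This proves (c). □

## 5 Morse relations and the min–max digraph

We return to two quantifiers. Theorems 3.4 and 3.5 transfer the Morse relations of the smooth problem $P^\varepsilon$ [9] to $P$.

**Corollary 5.1** *Under Assumptions 3.1–3.3, let $n_\nu$ be the number of KKT points of $P$ with index $\nu$. Then $n_\nu$ is at least the $\nu$th Betti number of $M$, and $\sum_\nu(-1)^\nu n_\nu$ is the Euler characteristic of $M$.*

For GSIP, such relations also follow from the cell attachment theorem in [12].

Under the same assumptions, the local minimizers of $P$ are exactly its KKT points of index zero. Indeed, at a feasible point which is not a KKT point there is a feasible descent direction, by separation and Lemma 3.7(b). At an interior KKT point the claim is classical.

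Near a KKT point with $G=0$, the function $G$ is the minimum of $p$ local optimal values. By the first inequality in (3.3), taken at $\varepsilon=0$, the $i$th value is at least $a_i+\delta|c_i|$, and it equals $a_i$ if $c_i$ is absent. If all $c_i$ are absent, $P$ is locally a smooth problem with constraints $a_i\ge0$ and the same index. Otherwise, by (2.1), $f$ decreases along a feasible ray with $c\neq0$ and $a_i=-\delta|c_i|$ for all $i$.

Finally, a Riemannian metric on $\mathbb R^n$ defines ascent and descent flows for $f$ on $M^\varepsilon$, by the slack variable construction of [13]. The nodes of the *min–max digraph* are the local minimizers and maximizers. An arc records that the ascent flow leads from a small neighborhood of a minimizer to one of a maximizer, or that the descent flow leads the other way.

Consider a compact connected set given by one regular smooth inequality, on which all KKT points of $\pm f$ are nondegenerate. For generic metrics its min–max digraph is strongly connected ([13], see also [14, Theorem 4.5]). Theorems 3.4 and 3.5 supply these hypotheses for $M^\varepsilon$.

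**Corollary 5.2** *Let Assumptions 3.1 and 3.2 hold, let $M$ be connected, and let all KKT points of $f$ and $-f$ on $M$ be nondegenerate. For each sufficiently small $\varepsilon>0$ and generic metrics, the min–max digraph of $P^\varepsilon$ is strongly connected. Its nodes correspond one-to-one to the local minimizers and maximizers of $f$ on $M$ and tend to them. All trajectories lie in $\{G>0\}$.*

In particular, the ascent and descent paths consist of feasible points of the original problem, also for a GSIP whose feasible set is not closed.

## References

1. Agrachev, A.A., Pallaschke, D., Scholtes, S.: On Morse theory for piecewise smooth functions. J. Dyn. Control Syst. **3**, 449–469 (1997)
2. Bertsimas, D., Caramanis, C.: Finite adaptability in multistage linear optimization. IEEE Trans. Autom. Control **55**, 2751–2766 (2010)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
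4. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. **22**, 366–389 (1976)
5. Djelassi, H., Mitsos, A.: Global solution of semi-infinite programs with existence constraints. J. Optim. Theory Appl. **188**, 863–881 (2021)
6. Fang, S.-C., Wu, S.-Y.: Solving min-max problems and linear semi-infinite programs. Comput. Math. Appl. **32**, 87–93 (1996)
7. Guerra-Vázquez, F., Jongen, H.Th., Shikhman, V.: General semi-infinite programming: symmetric Mangasarian–Fromovitz constraint qualification and the closure of the feasible set. SIAM J. Optim. **20**, 2487–2503 (2010)
8. Günzel, H., Jongen, H.Th., Stein, O.: On the closure of the feasible set in generalized semi-infinite programming. Cent. Eur. J. Oper. Res. **15**, 271–280 (2007)
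9. Jongen, H.Th., Jonker, P., Twilt, F.: Nonlinear Optimization in Finite Dimensions. Kluwer, Dordrecht (2000)
10. Jongen, H.Th., Rückmann, J.-J., Stein, O.: Disjunctive optimization: critical point theory. J. Optim. Theory Appl. **93**, 321–336 (1997)
11. Jongen, H.Th., Shikhman, V.: Generalized semi-infinite programming: the nonsmooth symmetric reduction ansatz. SIAM J. Optim. **21**, 193–211 (2011)
12. Jongen, H.Th., Shikhman, V.: General semi-infinite programming: critical point theory. Optimization **60**, 859–873 (2011)
13. Jongen, H.Th., Stein, O.: Constrained global optimization: adaptive gradient flows. In: Floudas, C.A., Pardalos, P.M. (eds.) Frontiers in Global Optimization, pp. 223–236. Kluwer, Boston (2004)
14. Jongen, H.Th., Stein, O.: Smoothing by mollifiers. Part I: semi-infinite optimization. J. Glob. Optim. **41**, 319–334 (2008)
15. Jongen, H.Th., Stein, O.: Smoothing by mollifiers. Part II: nonlinear optimization. J. Glob. Optim. **41**, 335–350 (2008)
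16. Jongen, H.Th., Twilt, F., Weber, G.-W.: Semi-infinite optimization: structure and stability of the feasible set. J. Optim. Theory Appl. **72**, 529–552 (1992)
17. Matov, V.I.: The topological classification of germs of the maximum and minimax functions of a family of functions in general position. Russ. Math. Surv. **37**(4), 127–128 (1982)
18. Stein, O.: On Karush–Kuhn–Tucker points for a smoothing method in semi-infinite optimization. J. Comput. Math. **24**, 719–732 (2006)
19. Stein, O., Still, G.: Solving semi-infinite optimization problems with interior point techniques. SIAM J. Control Optim. **42**, 769–788 (2003)
20. Tsoukalas, A., Parpas, P., Rustem, B.: A smoothing algorithm for finite min–max–min problems. Optim. Lett. **3**, 49–62 (2009)
21. Xu, M., Wu, S.-Y., Ye, J.J.: Solving semi-infinite programs by smoothing projected gradient method. Comput. Optim. Appl. **59**, 591–616 (2014)
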